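\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\def \E{\mathbb{E}}
\def \R{\mathbb{R}}
\def \Nc{{\mathcal N}}
\def \Pc{{\mathcal P}}
\def \Wc{{\mathcal W}}

\title{A short proof of the mean convergence rate for Gaussian-smoothed Wasserstein distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cosso, Martini and Perelli obtained a polynomial rate for the mean Gaussian-smoothed transport cost of order $p$ between a probability measure and its empirical measure, assuming a single moment of order $q>p$. We give a short, self-contained proof of their theorem, for the whole range of parameters and with the same dependence on the smoothing parameter. The proof bounds the mean error of the smoothed empirical density at each point by an affine function of the true smoothed density, and integrates. It needs no Marcinkiewicz--Zygmund inequality, Carlson-type inequality or dyadic decomposition. A few more lines give the endpoint exponent, which their theorem leaves out.
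\end{abstract}

\vspace{3mm}

\noindent\textbf{Keywords:} empirical measure; smoothed Wasserstein distance; moment conditions.

\vspace{2mm}

\noindent\textbf{Mathematics Subject Classification (2020):} 60B10, 60F25.

\section{Introduction}

\emph{Background and motivation.} Write $\Pc(\R^d)$ for the Borel probability measures on $\R^d$, $d\geq1$, and set $M_q(\mu)=(\int|x|^q\mu(dx))^{1/q}$. The Wasserstein distance of order $p\geq1$ is given by
\[
\Wc_p^p(\mu,\nu) \ = \ \inf_\pi\int_{\R^d\times\R^d}|x-y|^p\,\pi(dx,dy),
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Let $X_1,X_2,\ldots$ be independent with law $\mu$, and let $\mu_N=\frac1N\sum_{k=1}^N\delta_{X_k}$. In high dimension $\mu_N$ approaches $\mu$ slowly: already for the uniform law on a cube, $\E[\Wc_p^p(\mu_N,\mu)]$ is of order $N^{-p/d}$ when $d>2p$, see \cite{FG15}.

\vspace{2mm}

\noindent\emph{Gaussian smoothing.} Faster rates become possible if noise is added to both measures before they are compared \cite{GG20,GGNWP20,NGK21}. For $\sigma>0$, let $\Nc_\sigma$ be the Gaussian law with mean zero and covariance $\sigma^2I_d$, and put
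\[
\Wc_p^{(\sigma)}(\mu,\nu) \ = \ \Wc_p(\mu*\Nc_\sigma,\nu*\Nc_\sigma).
\]

\noindent\emph{Existing literature.} Horowitz and Karandikar \cite{HK94} used Gaussian smoothing, together with an inequality of Carlson type, as a tool for estimating $\Wc_2$. Nietert, Goldfeld and Kato \cite[Theorem 2]{NGK21} showed that $\E[\Wc_p^{(\sigma)}(\mu_N,\mu)]=O(N^{-1/(2p)})$ if $M_q(\mu)<\infty$ for some $q>2p+2d$. Cosso, Martini and Perelli \cite[Theorem 2.5]{CMP} then covered every $q>p$, proving that
\begin{equation}\label{IntroRate}
\E\big[\big(\Wc_p^{(\sigma)}(\mu_N,\mu)\big)^p\big] \ \leq \ C_{\beta,\sigma}\,N^{-\min\left(\frac{\beta-1}{\beta},\frac12\right)}, \qquad 1<\beta<\frac{q+d}{p+d}.
\end{equation}
They give two proofs. Both bound the transport cost by a weighted $L^1$ distance between densities, and apply the Marcinkiewicz--Zygmund inequality in $L^\beta$. This leaves the integral of a $\beta$-th root. The first proof estimates it by a generalization of Carlson's inequality, established for the purpose, and the second by dyadic shells and tail bounds. More recently, Yang and Zhang \cite{YZ26} treated the two-sample problem through Kantorovich duality and bracketing entropy on dyadic shells.

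\vspace{2mm}

\noindent\emph{Main contribution and methodology.} We give a simpler proof of \eqref{IntroRate}, see Theorem \ref{T:Rate}. Let $g$ and $g_N$ be the densities of $\mu*\Nc_\sigma$ and $\mu_N*\Nc_\sigma$. A moment assumption controls an integral that is \emph{linear} in $g$, so we look for a pointwise error bound that is affine in $g$. Lemma \ref{L:Affine} provides one: for any positive function $h$ and any $\theta\in[0,1/2]$,
\[
\E|g_N(x)-g(x)| \ \leq \ 2\Big(\frac{\kappa}{Nh(x)}\Big)^\theta\big(g(x)+h(x)\big), \qquad \kappa=(2\pi\sigma^2)^{-d/2}.
\]
The theorem follows by integrating this inequality with a suitable polynomially decaying $h$. No root of $g$ has to be integrated, and the only fact about independent sums that we need is the additivity of the variance.

We share with \cite{CMP,GG20,NGK21} the classical reduction to densities \cite[Proposition 7.10]{Vi03}, whose short proof we include. Lemma \ref{L:Affine} comes from the two elementary bounds \eqref{TwoBounds}, which Fournier and Guillin \cite[Section 3]{FG15} use for indicator functions. Auxiliary weights are also an old device: they enter through the H\"older or Cauchy--Schwarz inequality in the proof of Carlson's inequality and in \cite{GG20}. Our contribution is to observe that \eqref{TwoBounds}, applied pointwise and put in affine form, already yields all of \eqref{IntroRate}.

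\vspace{2mm}

\noindent\emph{Organization.} The complete proof of \eqref{IntroRate} is in Section \ref{S:Main}. Section \ref{S:Endpoint} is a complement on the limiting value $\beta=\frac{q+d}{p+d}$.

\section{Gaussian-smoothed Wasserstein distance}\label{S:Main}

The density $\varphi^\sigma$ of $\Nc_\sigma$ takes values in $[0,\kappa]$, where $\kappa=(2\pi\sigma^2)^{-d/2}$. The densities of $\mu_N*\Nc_\sigma$ and $\mu*\Nc_\sigma$ are
\[
g_N(x) \ = \ \frac1N\sum_{k=1}^N\varphi^\sigma(x-X_k), \qquad g(x) \ = \ \E\big[\varphi^\sigma(x-X_1)\big].
\]
We denote by $v_d$ the volume of the unit ball of $\R^d$. The first lemma is the classical coupling bound.

\begin{Lemma}[Coupling bound]\label{L:Coupling}
If $\nu_1,\nu_2\in\Pc(\R^d)$ have densities $f_1,f_2$, and $p\geq1$, then
\[
\Wc_p^p(\nu_1,\nu_2) \ \leq \ 2^{p-1}\int_{\R^d}|x|^p\,|f_1(x)-f_2(x)|\,dx.
\]
\end{Lemma}
\begin{proof}
The functions $u_1=(f_1-f_2)^+$ and $u_2=(f_2-f_1)^+$ have the same integral $\tau$, which we may assume positive. Leave the common mass $\min(f_1,f_2)$ in place, and couple the rest by $\tau^{-1}u_1(x)u_2(y)\,dx\,dy$. Since $|x-y|^p\leq2^{p-1}(|x|^p+|y|^p)$, the cost is at most $2^{p-1}\int|x|^p(u_1+u_2)\,dx$.
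\end{proof}

\begin{Lemma}[Affine bound]\label{L:Affine}
Let $\xi_1,\ldots,\xi_N$ be i.i.d.\ random variables with values in $[0,\kappa]$ and mean $a$. For all $h>0$ and $\theta\in[0,1/2]$,
\[
D \ := \ \E\bigg|\frac1N\sum_{k=1}^N\xi_k-a\bigg| \ \leq \ 2\Big(\frac{\kappa}{Nh}\Big)^\theta(a+h).
\]
\end{Lemma}
\begin{proof}
We have
\begin{equation}\label{TwoBounds}
D \ \leq \ 2a \qquad\text{and}\qquad D \ \leq \ \sqrt{\operatorname{Var}(\xi_1)/N} \ \leq \ \sqrt{\kappa a/N},
\end{equation}
the first because $\xi_k\geq0$, and the second because $\xi_1^2\leq\kappa\xi_1$. Put $t=\kappa/(Nh)$. If $t\geq1$, the first bound gives the claim. If $t<1$, the second gives $D\leq\sqrt t\,\sqrt{ah}\leq t^\theta(a+h)$.
\end{proof}

\noindent We can now state and prove \cite[Theorem 2.5]{CMP}, with an explicit constant.

\begin{Theorem}\label{T:Rate}
Let $q>p\geq1$ and $\sigma>0$, and let $\mu\in\Pc(\R^d)$ satisfy $M_q(\mu)<\infty$. Given $1<\beta<\frac{q+d}{p+d}$, put $\theta=\min\big(\frac{\beta-1}{\beta},\frac12\big)$. Then, for all $N\geq1$,
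\[
\E\big[\big(\Wc_p^{(\sigma)}(\mu_N,\mu)\big)^p\big] \ \leq \ \frac{C_{\beta,\sigma}}{N^\theta},
\]
where, with $m=M_q(\mu)+\sigma M_q(\Nc_1)$ and $s=\frac{q-p}{\theta}-q$,
\begin{equation}\label{Constant}
C_{\beta,\sigma} \ = \ 2^p\Big(2+\frac{s\,v_d}{s-d}\Big)\frac{m^{p+d\theta}}{(2\pi\sigma^2)^{d\theta/2}}.
\end{equation}
\end{Theorem}

\begin{Remark}[On the exponent]\label{R:Exponent}
The assumption on $\beta$ gives $0<\theta\leq1-\frac1\beta<\frac{q-p}{q+d}$, and therefore $s>d$.
\end{Remark}

\begin{Remark}[On the constant]
Up to factors depending only on $p,q,d,\beta$, the constant in \cite[Remark 2.7]{CMP} is $m^p(m/\sigma)^{d(\beta-1)/\beta}$, while \eqref{Constant} is $m^p(m/\sigma)^{d\theta}$. The two agree for $\beta\leq2$. For $\beta>2$ ours is no larger, again up to such a factor, because $m/\sigma\geq M_q(\Nc_1)$.
\end{Remark}

\begin{proof}[Proof (Theorem \ref{T:Rate})]
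Define
\[
w(x) \ = \ \max\big(1,|x|/m\big), \qquad h(x) \ = \ m^{-d}\,w(x)^{-(q-p)/\theta}.
\]
Since $|x|\leq m\,w(x)$, we have $|x|^ph^{-\theta}\leq m^{p+d\theta}w^q$. Apply Lemma \ref{L:Coupling} and Tonelli's theorem, and then Lemma \ref{L:Affine} at each point $x$, with $\xi_k=\varphi^\sigma(x-X_k)$ and $a=g(x)$:
\begin{align*}
\E\big[\big(\Wc_p^{(\sigma)}(\mu_N,\mu)\big)^p\big] \ &\leq \ 2^{p-1}\int_{\R^d}|x|^p\,\E|g_N(x)-g(x)|\,dx \\
&\leq \ 2^p\Big(\frac\kappa N\Big)^\theta m^{p+d\theta}\bigg(\int_{\R^d}w^qg\,dx+\int_{\R^d}w^qh\,dx\bigg).
\end{align*}
Minkowski's inequality gives $M_q(\mu*\Nc_\sigma)\leq m$, and $s>d$ by Remark \ref{R:Exponent}. Hence, substituting $x=mz$ in the second integral,
\[
\int_{\R^d}w^qg\,dx \ \leq \ 1+\frac{M_q^q(\mu*\Nc_\sigma)}{m^q} \ \leq \ 2, \qquad \int_{\R^d}w^qh\,dx \ = \ \int_{\R^d}\frac{dz}{\max(1,|z|)^s} \ = \ \frac{s\,v_d}{s-d}.
\]
This proves the theorem.
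\end{proof}

\begin{Remark}[On the assumptions]
The proof applies unchanged when the $X_k$ are only pairwise independent. It also applies when $\Nc_\sigma$ is replaced by any law $\rho$ with $M_q(\rho)<\infty$ and a bounded density. In that case $\kappa$ is the bound on the density, $m=M_q(\mu)+M_q(\rho)$, and $\kappa^\theta$ replaces $(2\pi\sigma^2)^{-d\theta/2}$ in \eqref{Constant}.
\end{Remark}

\section{Endpoint exponent}\label{S:Endpoint}

For $q>2p+d$, the choice $\beta=2$ in Theorem \ref{T:Rate} gives the rate $N^{-1/2}$. For $q\leq2p+d$, the theorem gives every exponent below $\frac{q-p}{q+d}$, and one may ask about the limiting value. For the two-sample cost, Yang and Zhang \cite[Theorems 3.1 and 3.4]{YZ26} obtain this exponent in probability, and in mean if $q\geq2p$, with an extra factor $\log N$ at $q=2p+d$. In our setting, \eqref{TwoBounds} gives it in mean without the restriction $q\geq2p$, and with only the square root of the logarithm. We split the integral at a ball, as is done in \cite[proof of Theorem 3.3]{CMP}, \cite[Theorem E.2]{HB26} and \cite[Lemma 2.4]{YZ26}.

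\begin{Theorem}\label{T:Endpoint}
Let $1\leq p<q\leq2p+d$ and $\sigma>0$, and let $\mu\in\Pc(\R^d)$ satisfy $M_q(\mu)<\infty$. There is a constant $C$, depending only on $p,q,d,\sigma,M_q(\mu)$, such that for all $N\geq1$
\[
\E\big[\big(\Wc_p^{(\sigma)}(\mu_N,\mu)\big)^p\big] \ \leq \ C
\begin{cases}
N^{-\frac{q-p}{q+d}}, \quad &\text{if }q<2p+d, \\
N^{-\frac12}\sqrt{\log(1+N)}, \quad &\text{if }q=2p+d.
\end{cases}
\]
\end{Theorem}
\begin{proof}
Let $R=N^{1/(q+d)}$ and $A=\int(1+|x|)^qg(x)\,dx$, so that $R\geq1$ and $A\leq(1+m)^q$, with $m$ as in Theorem \ref{T:Rate}. Start from Lemma \ref{L:Coupling}, and use the first bound of \eqref{TwoBounds} for $|x|>R$ and the second for $|x|\leq R$. The Cauchy--Schwarz inequality then yields
\begin{align*}
\E\big[\big(\Wc_p^{(\sigma)}(\mu_N,\mu)\big)^p\big] \ &\leq \ 2^p\int_{|x|>R}|x|^pg(x)\,dx+2^{p-1}\int_{|x|\leq R}|x|^p\sqrt{\kappa g(x)/N}\,dx \\
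&\leq \ 2^pA\,R^{p-q}+2^{p-1}\sqrt{\kappa AJ/N},
\end{align*}
where
\[
J \ = \ \int_{|x|\leq R}(1+|x|)^{2p-q}\,dx \ \leq \ d\,v_d\int_0^R(1+r)^{2p+d-q-1}\,dr.
\]
If $q<2p+d$, then $J/N\leq CR^{2p+d-q}/N=CR^{2(p-q)}$, so both terms are at most a constant times $R^{p-q}=N^{-\frac{q-p}{q+d}}$. If $q=2p+d$, then $R^{p-q}=N^{-1/2}$ and $J\leq d\,v_d\log(1+N)$.
\end{proof}

\end{document}
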